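\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cS{{\mathcal S}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cF{{\mathcal F}}
\def\sL{{\mathsf L}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}:}

\begin{document}

\title{Exactness of partially lifted RDT for multipartite $p$-spin models\\ -- convexity and a sharp box threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic bounded the ground state energy (GSE) of multipartite $p$-spin models from both sides using partially lifted random duality theory (pl RDT). His bounds match on the sphere. We study when else they match, for even $p$ and spin sets that confine each coordinate of a vector of norm $\sqrt n$ to a compact $\Sigma\subset\R$ with $\min_\Sigma s^2<1<\max_\Sigma s^2$. If $\Sigma$ is not convex, they never match. They match for all large even $p$ exactly when $\Sigma$ is a symmetric interval $[-\sqrt c,\sqrt c]$. For every sufficiently large even $p$ there is a sharp threshold: they match if and only if $c\geq c_*(p)$, where $c_*(p)-1\sim p4^{-p}/(3\pi)$. The method is therefore exact on boxes exponentially close to the Ising cube. On the cube itself, the gap between the two bounds is of exact order $p^{3}8^{-p}$.

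\medskip\noindent{\bf Index Terms: Multipartite $p$-spin models; Ground state energy; Random duality theory; Gardner transition}.

\section{Introduction}

The ground state energy of a classical mean field spin glass is determined by Parisi's replica symmetry breaking (RSB) formula \cite{Par79}, proved by Guerra \cite{Gue03} and Talagrand \cite{Tal06} and extended to general bounded spins by Panchenko \cite{Pan05}. The formula optimizes over functions, and it reduces to a few scalar equations when finitely many RSB steps suffice. For spherical pure $p$-spin models one step is enough \cite{ABC13,CS17,JT17}. For Ising spins, Gardner \cite{Gar85} predicted that the one-step solution loses stability at low temperature, and Zhou \cite{Zhou} recently proved her phase diagram. At zero temperature, Auffinger, Chen, and Zeng \cite{ACZ20} showed that no finite number of steps suffices for Ising spins.

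Multipartite models lack the convexity on which Guerra's argument rests. Their spherical GSE was obtained in \cite{Sub23,DM24,BS25}. Variational formulas without convexity have since been proved for centered Ising spins \cite{CIM26} (see also \cite{Ho26}) and for spherical spins \cite{CM26}; see \cite{CHI26} for vector spins. These formulas are again infinite dimensional.

Stojnic \cite{Sto25} gave much simpler bounds that hold for any spin set. When all species use the same set and $p$ is even, the multipartite GSE lies between $\sqrt p$ times the single partite GSE and an explicit pl RDT value. He showed that the bounds match on the sphere, and suggested on numerical grounds that they may also match for Ising spins. He then asked which sets have this property and what role convexity plays, and proposed the intersection of the sphere with the box $\{x_i^2\leq c/n\}$ as the next case to study. The Ising suggestion is ruled out by \cite{ACZ20}, which does not estimate the discrepancy. We know of no earlier result on the other questions for the sets considered here.

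We answer them for even $p$ and for sets given by a compact, nondegenerate, coordinatewise constraint $\Sigma$.
\begin{itemize}
\item Convexity of $\Sigma$ is necessary for every even $p$. For asymmetric intervals we determine all even $p$ at which the bounds match, and there are finitely many (Corollary \ref{cor:convex}).
\item For the box, the bounds match for all even $p\geq4$ once $c$ exceeds an absolute constant. For large even $p$ they match precisely when $c\geq c_*(p)=1+(1+o(1))p4^{-p}/(3\pi)$ (Theorem \ref{thm:box}). This gives the multipartite GSE in closed form. It also locates a zero temperature Gardner transition between the spherical and Ising models.
\item For Ising spins and large even $p$, the two bounds differ by $\Theta(p^38^{-p})$ (Theorem \ref{thm:ising}).
\end{itemize}
Our starting point is a matching criterion of a familiar kind. Most of the work goes into showing, uniformly in $c$ for large $p$, that this global criterion reduces to Gardner's local stability inequality.

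\section{Main results}

Throughout, $p$ is even and $\alpha=1/(p-1)$. We write $g$ for a standard normal variable, independent of everything else, and $\varphi,\Phi$ for its density and distribution function. For a tensor $A$ of independent standard normals, let $H(x)=\langle A,x^{\otimes p}\rangle$.

Call a compact $\Sigma\subset\R$ \emph{admissible} if $\min_{\Sigma}s^2<1<\max_\Sigma s^2$, and set
\[
\cS_n(\Sigma)=\{x\in\R^n:\ \|x\|_2=1,\ \sqrt n x_i\in\Sigma\mbox{ for }i<n,\ \sqrt nx_n\in\mathrm{conv}\,\Sigma\}.
\]
The last coordinate is relaxed only to avoid arithmetic obstructions. The choice $\Sigma_c=[-\sqrt c,\sqrt c]$, $c>1$, gives exactly the box of \cite{Sto25}. The non-admissible choice $\{\pm1\}$ gives the Ising cube. With all maxima taken over $\cS_n(\Sigma)$ and ${\bf g}$ a standard normal vector, define
\begin{gather*}
\xi^0(p;\Sigma)=\limsup_{n\to\infty}\frac{\E\max H(x)}{\sqrt n},\qquad
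\xi(p;\Sigma)=\limsup_{n\to\infty}\frac{\E\max\langle A,x^{(1)}\otimes\dots\otimes x^{(p)}\rangle}{\sqrt n},\\
u(p;\Sigma)=\inf_{c_3>0}\lim_{n\to\infty}\Big(-\frac{c_3}{2}(p-1)+\frac1{c_3n}\log\E e^{c_3\sqrt{pn}\max{\bf g}^Tx}\Big).
\end{gather*}
Corollary 1 of \cite{Sto25} states that
\begin{equation}\label{eq:sto}
\sqrt p\,\xi^0(p;\Sigma)\leq\xi(p;\Sigma)\leq\sqrt p\,u(p;\Sigma),
\end{equation}
and the first inequality holds for each $n$. We say that \emph{the bounds match} if $\xi^0=u$. Whenever we prove this, the two upper limits are in fact limits.

We use two elementary observations. First, any $s\in\Sigma^n$ with $\|s\|_2^2=n+o(n)$ can be \emph{repaired} into a point of $\sqrt n\cS_n(\Sigma)$ by changing $o(n)$ coordinates. Indeed, replace coordinates one at a time by a point of $\Sigma$ of largest (or smallest) modulus, until the last coordinate can absorb the remainder. Second, by a net argument, the Lipschitz constant of $H$ on a fixed ball has expectation $O(\sqrt n)$. Repairing therefore does not affect the GSE.

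We now introduce the scalar objects. For $t\geq0$ and $\lambda\in\R$, let
\begin{gather*}
V(y)=\max_{s\in\Sigma}\Big(ys-\frac\lambda2s^2\Big),\qquad \sL_{t,w}h(x)=\frac1t\log\E e^{th(x+\sqrt wg)},\\
\cP(t,\lambda)=\frac\lambda2+\sL_{t,1}V(0)-\frac t2\Big(1-\frac1p\Big),
\end{gather*}
where $\sL_{0,w}h(x)=\E h(x+\sqrt wg)$. The maximizer $\sigma(y)=V'(y)$ is unique for almost every $y$ and is nondecreasing. Let $Y$ have density $f(y)\propto e^{-y^2/2+tV(y)}$, and for $\tau\in[0,1]$ set
\[
X_\tau=\tau Y+\sqrt{\tau(1-\tau)}\,g,\qquad r(\tau)=\E\big(\E[\sigma(Y)|X_\tau]\big)^2,\qquad F(\tau)=\int_\tau^1(r(s)-s^\alpha)\,ds.
\]

We need three known results. Let $\gamma\geq0$ be a nondecreasing step function on $[0,1]$, equal to $t_j$ on $[\tau_j,\tau_{j+1})$, where $0=\tau_0<\dots<\tau_{l+1}=1$. For Lipschitz $h$ put
\[
\cQ(\gamma,h)=\sL_{t_0,\tau_1-\tau_0}\cdots\sL_{t_l,\tau_{l+1}-\tau_l}h(0)-\frac12\int_0^1\gamma(s)s^\alpha ds.
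\]
This is the Parisi functional, with the overlap $q$ reparametrized as $\tau=q^{p-1}$.

\emph{Guerra's bound} \cite{Gue03,ASS03}. For $\Sigma$ admissible or equal to $\{\pm1\}$, and for all $\gamma$ and $\lambda$,
\begin{equation}\label{eq:guerra}
\xi^0(p;\Sigma)\leq\sqrt p\,\big(\lambda/2+\cQ(\gamma,V)\big).
\end{equation}
The interpolation uses only $R^p-pq^{p-1}R+(p-1)q^p\geq0$, so it applies to any finite set of unit vectors. One sends the temperature to zero and uses $\sqrt n\max z^Tx\leq\lambda n/2+\sum_iV(z_i)+O(1+|z_n|)$.

\emph{Panchenko's formula} \cite[Theorem 1]{Pan05}. Let $\Sigma$ be an admissible interval, $\mu$ its uniform probability measure, and $B>0$. Put $V_B(y)=B^{-1}\log\int e^{B(ys-\lambda s^2/2)}d\mu(s)$. If $\epsilon_n\to0$ slowly enough, then
\begin{equation}\label{eq:pan}
\lim_{n\to\infty}\frac1{Bn}\E\log\int_{|\|s\|_2^2-n|\leq\epsilon_nn}e^{B\sqrt{n/p}\,H(s/\sqrt n)}d\mu^{\otimes n}(s)=\inf_{\lambda,\ \gamma\leq B}\big(\lambda/2+\cQ(\gamma,V_B)\big).
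\end{equation}

\emph{The control representation} \cite{BD98,AC15}. Let $W$ be a Brownian motion with filtration $(\cF_s)$. For every bounded progressively measurable $M$,
\begin{equation}\label{eq:control}
\cQ(\gamma,h)\geq\E h\Big(W_1+\int_0^1\gamma(s) M_sds\Big)-\frac12\int_0^1\gamma(s)(\E M_s^2+s^\alpha)ds.
\end{equation}
For $\gamma\equiv t$ and $h=V$, equality holds when $M_s=(\sL_{t,1-s}V)'(X_s)$, where $dX_s=tM_sds+dW_s$ and $X_0=0$. This $X$ is Brownian motion reweighted by $e^{tV(X_1)}$, so it agrees with the notation above, with $X_1=Y$. Moreover, $M_s=\E[\sigma(Y)|\cF_s]$ and $\E M_s^2=r(s)$.

\begin{theorem}\label{thm:crit}
Let $p$ be even and $\Sigma$ admissible. Then $\cP$ is convex, attains its minimum on $[0,\infty)\times\R$, and $u(p;\Sigma)=\sqrt p\min\cP$. The minimizers are the solutions of
\begin{equation}\label{eq:stat}
\E\sigma(Y)^2=1,\qquad F(0)\geq0,\qquad tF(0)=0.
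\end{equation}
At any minimizer, the bounds match if and only if $F\geq0$ on $[0,1]$.
\end{theorem}

\begin{proof}
There are three parts.

\step{The scalar problem} Let $\chi$ be $\Sigma$-valued and $\cF_1$-measurable, and take $M_s=\E[\chi|\cF_s]$ in (\ref{eq:control}). Since $V(y)\geq y\chi-\lambda\chi^2/2$,
\begin{equation}\label{eq:affine}
\cP(t,\lambda)\geq\E\chi W_1+\frac\lambda2(1-\E\chi^2)+\frac t2\int_0^1(\E M_s^2-s^\alpha)ds,
\end{equation}
with equality for $\chi=\sigma(Y)$. Thus the $C^1$ function $\cP$ is a maximum of affine functions, and its gradient is $\frac12(F(0),1-\E\sigma(Y)^2)$. Constant choices of $\chi$ give $\cP\geq t/(2p)+\eta|t-\lambda|$ for some $\eta>0$. So a minimizer exists, (\ref{eq:stat}) characterizes the minimizers, and at each of them
\begin{equation}\label{eq:value}
\min\cP=\E\sigma(Y)W_1.
\end{equation}

Next fix $t=c_3\sqrt p>0$ and let $\lambda$ minimize $\cP(t,\cdot)$, so that $\E\sigma(Y)^2=1$. We claim that
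\[
\frac1{tn}\log\E e^{t\sqrt n\max{\bf g}^Tx}\longrightarrow\frac\lambda2+\sL_{t,1}V(0).
\]
The upper bound follows from the inequality stated after (\ref{eq:guerra}). For the lower bound, change the law of ${\bf g}$ to $f^{\otimes n}$, apply Jensen's inequality, and test with the repaired vector $(\sigma({\bf g}_i))_i$. In the limit this gives $\E Y\sigma(Y)-(\E V(Y)-\sL_{t,1}V(0))$, which is the claimed value. Hence $u=\sqrt p\min\cP$.

\step{Necessity} Take $\gamma=t+\epsilon{\bf 1}_{[\tau,1]}$. The argument for (\ref{eq:affine}), started from $x$ at time $\tau$, gives
\[
\partial_t\sL_{t,1-\tau}V(x)=\frac12\E\Big[\int_\tau^1M_s^2ds\,\Big|\,X_\tau=x\Big].
\]
Differentiating the outer operator $\sL_{t,\tau}$ averages this over the law of $X_\tau$. So the right derivative of $\cQ(\gamma,V)$ at $\epsilon=0$ is $F(\tau)/2$. If $F(\tau)<0$, then (\ref{eq:guerra}) gives $\xi^0<u$.

\step{Sufficiency} Assume $F\geq0$. We first show that $\Sigma$ is an interval. Given $X_\tau$, write two independent copies of $Y$ as $X_\tau+\sqrt\epsilon z$ and $X_\tau+\sqrt\epsilon z'$, where $\epsilon=1-\tau$. Then
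\begin{equation}\label{eq:two}
1-r(\tau)=\tfrac12\E\big(\sigma(X_\tau+\sqrt\epsilon z)-\sigma(X_\tau+\sqrt\epsilon z')\big)^2.
\end{equation}
As $\epsilon\to0$, the density of $(X_\tau,z,z')$ tends to $f(x)\varphi(z)\varphi(z')$ locally uniformly. Suppose $\sigma$ jumps at $y_0$. The event $\{|X_\tau-y_0|<\sqrt\epsilon,\ 1<z<2,\ -2<z'<-1\}$ shows that (\ref{eq:two}) is at least of order $\sqrt\epsilon$. Since $1-\tau^\alpha=O(\epsilon)$, this makes $F$ negative near $1$. So $\sigma$ has no jump. For $\lambda\leq0$ it jumps from $\min\Sigma$ to $\max\Sigma$. For $\lambda>0$ it is the point of $\Sigma$ nearest to $y/\lambda$, and it jumps across every gap of $\Sigma$. Hence $\lambda>0$ and $\Sigma$ is an interval.

We now bound (\ref{eq:pan}) from below for large $B$. Let $\chi=\sigma(Y)$ and $M_s=\E[\chi|\cF_s]$. Form $(1-B^{-2})\chi+B^{-2}\zeta$ with an independent $\zeta\sim\mu$. Its second moment is $1+O(B^{-2})$. With a suitable probability $O(B^{-2})$, replace it by an independent uniform point of a fixed subinterval of $\Sigma$ on which $s^2>1$ (or $s^2<1$). This produces $\tilde\chi\in\Sigma$ with
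\[
\E\tilde\chi^2=1,\qquad \E[|\tilde\chi-\chi|\,|\,\cF_1]\leq CB^{-2},
\]
whose conditional density with respect to $\mu$, given $\cF_1$, is at most $CB^2$.

Let $\lambda'\in\R$ and $\gamma\leq B$ be arbitrary, and put $U=W_1+\int_0^1\gamma M_sds$, so that $\E|U|=O(B)$. With $V_B$ defined using $\lambda'$, Jensen's inequality gives
\[
V_B(U)\geq\E[U\tilde\chi-\lambda'\tilde\chi^2/2\,|\,\cF_1]-B^{-1}\log(CB^2).
\]
Substituting into (\ref{eq:control}), we obtain, uniformly in $\lambda'$ and $\gamma$,
\[
\frac{\lambda'}2+\cQ(\gamma,V_B)\geq\E\chi W_1+\frac12\int_0^1\gamma(s)(r(s)-s^\alpha)ds-O\Big(\frac{\log B}B\Big).
\]
The integral equals $\sum_j(t_j-t_{j-1})F(\tau_j)\geq0$, where $t_{-1}=0$. After repairing, the left side of (\ref{eq:pan}) is at most $\liminf\E\max H/\sqrt{pn}$. Let $B\to\infty$ and use (\ref{eq:value}).
\end{proof}

\begin{remark}
The condition $F\geq0$ is the first order optimality condition for Parisi measures \cite{AC15,CS17,JT17}, written for the present sets. Bounding the Parisi functional from below by a single martingale is the idea behind Mourrat's un-inverted formula \cite{Mou23}.
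\end{remark}

\begin{corollary}\label{cor:convex}
Let $p$ be even and $\Sigma$ admissible.
\begin{enumerate}
\item[(i)] If the bounds match, then $\Sigma$ is an interval, and every minimizer has $\lambda>0$ and satisfies Gardner's inequality
\begin{equation}\label{eq:gardner}
(p-1)\,\mP(Y/\lambda\in\Sigma)\leq\lambda^2.
\end{equation}
\item[(ii)] Let $\Sigma\neq-\Sigma$ be an interval, and let $\Pi$ be the projection onto it. The bounds match if and only if some $\lambda>0$ satisfies $\E\Pi(g/\lambda)^2=1$ and $(p-1)\mP(g/\lambda\in\Sigma)\leq\lambda^2$. This happens for at most finitely many $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Only (\ref{eq:gardner}) remains to be shown. Fatou's lemma in (\ref{eq:two}) gives
\[
\liminf_{\tau\to1}\frac{1-r(\tau)}{1-\tau}\geq\E\sigma'(Y)^2=\frac{\mP(Y/\lambda\in\Sigma)}{\lambda^2}.
\]
If the right side exceeds $\alpha$, then $F<0$ near $1$.

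(ii) We may assume $\max\Sigma>|\min\Sigma|$. Then $V(y)\geq V(-y)$ for $y>0$, strictly for large $y$. If $t>0$, integration by parts gives $t\E\sigma(Y)=\E Y>0$. Thus $r\geq r(0)>0$ while $F(0)=0$, so $F<0$ near $0$. Matching therefore forces $t=0$, and the two conditions are (\ref{eq:stat}) and (\ref{eq:gardner}).

Conversely, assume the two conditions and take $t=0$. The Gaussian Poincar\'e inequality gives $1-r(\tau)\leq(1-\tau)\E\sigma'(g)^2\leq\alpha(1-\tau)\leq1-\tau^\alpha$. So $F\geq0$ and (\ref{eq:stat}) holds. Finally, $\E\Pi(g/\lambda)^2$ is strictly decreasing in $\lambda$. Hence $\lambda$ does not depend on $p$, and the inequality fails for large $p$.
\end{proof}

\section{From the sphere to the cube}

The only admissible sets left are the boxes $\Sigma_c$.

\subsection{Box specialization}

Let $p\geq4$ and $b=\sqrt c>1$, and let $(t,\lambda)$ minimize $\cP$. We have $\lambda>0$, since otherwise $\sigma^2=c$. We also have $t>0$: at $t=0$, the Hermite expansion of the odd function $\sigma$ gives $r(\tau)\leq\tau$ and so $F(0)<0$. Therefore $F(0)=0$, that is, $\int_0^1(1-r)=1/p$. Set
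\[
a=\lambda b,\qquad T=tb,\qquad\kappa=T/a,\qquad\beta=\mP(|Y|<a),\qquad G=\kappa^2\beta.
\]
The function $v=t\sigma$ is $\kappa y$ clipped to $[-T,T]$, and $(\log f)'=v(y)-y$. If $\kappa\leq1$, then $f$ is log-concave, as on the sphere. If $\kappa>1$, then $f$ increases on $[0,T]$ and has two modes, as for Ising spins. Inequality (\ref{eq:gardner}) reads $G\leq\alpha t^2$. We abbreviate $v(Y)$ to $v$ inside expectations. From $\E v^2=t^2$ and $\E(Y-v)h(Y)=\E h'(Y)$ we get
\begin{equation}\label{eq:ibp}
\E(Y-v)^2=1-\kappa\beta,\qquad\E Yv=t^2+\kappa\beta,\qquad\E Y^2=1+t^2+\kappa\beta\leq2+t^2.
\end{equation}
With $\rho^2=(1-\tau)/\tau$, define
\[
D(\tau)=t^2(1-r(\tau))=\E\,\mathrm{Var}(v(Y)\,|\,Y+\rho g).
\]
This is the least mean square error in estimating $v(Y)$ from $Y+\rho g$.

\begin{lemma}\label{lem:est}
For $0<\tau<1$ the following hold.
\begin{enumerate}
\item[(a)] $D(\tau)\leq1/\tau$.
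\item[(b)] If $\kappa(1-\tau)<1$, then $D(\tau)\leq G(1-\tau)/(1-\kappa(1-\tau))$.
\item[(c)] $r(\tau)\leq3(2+t^2)\tau/(1-\tau)$.
\item[(d)] For fixed $\tau$, along any sequence of parameters with $t\to\infty$, $\liminf\int_0^\tau D\geq\log4$.
\item[(e)] There is an absolute $\eta_0>0$ such that $D(\tau)\leq G(1-\tau)$ whenever $\kappa\geq1$, $T\geq1$, and $T\max(a,\rho)\leq\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Estimate $v$ by $Y+\rho g$ and use (\ref{eq:ibp}).

(b) The Brascamp--Lieb inequality \cite{BL76} states that $\mathrm{Var}(h)\leq\E(h'^2/K'')$ under a density $e^{-K}$ with $K''>0$. The conditional law of $Y$ has $K''=(1-\tau)^{-1}-\kappa{\bf 1}_{\{|y|<a\}}$. Take $h=v$ and average.

(c) Let $\mathsf e(x)=1-\E\tanh(x+\sqrt xg)$ be the least mean square error for a uniform sign at signal-to-noise ratio $x$. It is decreasing and $\int_0^\infty\mathsf e=\log4$ \cite{GSV05}. Also $1-\mathsf e(x)\leq x$, because $\tanh$ is odd and $1$-Lipschitz. Revealing $|Y|$ can only reduce the error, so
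\begin{equation}\label{eq:sign}
D(\tau)\geq\E\big[v^2\,\mathsf e(Y^2/\rho^2)\big].
\end{equation}
Thus $r(\tau)\leq\E\sigma^2Y^2/\rho^2$. The ratio $\sigma(y)/y$ is nonincreasing in $|y|$. Chebyshev's association inequality under the weight $y^2f(y)$ then gives
\[
\E\sigma^2Y^2\cdot\E Y^2\leq\E\sigma^2\cdot\E Y^4,\qquad \E Y(Y-v)\cdot\E Y^4\leq\E Y^3(Y-v)\cdot\E Y^2.
\]
Here $\E\sigma^2=\E Y(Y-v)=1$ and $\E Y^3(Y-v)=3\E Y^2$. Hence $\E\sigma^2Y^2\leq3\E Y^2\leq3(2+t^2)$.

(d) We have $\mP(|Y|\leq x)\leq2x/t$. For $\kappa\leq1$ this holds because a log-concave density is bounded by the reciprocal of its standard deviation. For $\kappa>1$ it holds because $f$ increases on $[0,T]$ and $T\geq t$. So $|Y|\to\infty$ and, by (\ref{eq:ibp}), $v/Y\to1$ in probability. Integrating (\ref{eq:sign}) gives
\[
\int_0^\tau D\geq(1-\tau)\,\E\Big[\frac{v^2}{Y^2}\int_0^{\tau Y^2}\mathsf e\Big].
\]
By Fatou's lemma, the lower limit is at least $(1-\tau)\log4$. The left side increases with $\tau$, so the factor $1-\tau$ can be removed.

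(e) Let $I=[-a,a]$ and $d>0$, and assume $\eta_0\leq1$. On $[-T,T]\supseteq I$ we have $|(\log f)'|\leq T$, and outside it $f$ decreases in $|y|$. Hence $f(y)\leq e^{T|x-y|}f(x)$ for $x\in I$ and all $y$, and $f\geq\beta/(2ea)$ on $I$. Squaring $v(y+d)-v(y)=\kappa\int_I{\bf 1}_{\{x-d\leq y\leq x\}}dx$ yields
\[
\E(v(Y+d)-v(Y))^2\leq\kappa^2e^{Td}\int_If(x)\int_I(d-|x-x'|)_+\,dx'\,dx.
\]
The inner integral is at most $d^2$. It is at most $7d^2/8$ when $a-x\leq d/2$, and these $x\in I$ carry mass at least $\beta\min(1,d/a)/(4e)$. By symmetry, for either sign of $d$,
\[
\E(v(Y+d)-v(Y))^2\leq Gd^2\big(e^{T|d|}-\tfrac1{100}\min(1,|d|/a)\big).
\]
Now estimate $v(Y)$ by $v(Y+\rho g)$ and average over $d=\rho g$. With an absolute constant $C$,
\[
D(\tau)\leq G\rho^2\big(1+CT\rho-\tfrac1{200}\min(1,\rho/a)\big).
\]
The assumptions give $\min(1,\rho/a)\geq T\rho/\eta_0$. For small $\eta_0$, the bracket is therefore at most $1-T\rho\leq1-\rho^2\leq1/(1+\rho^2)$. Finally, $\rho^2/(1+\rho^2)=1-\tau$.
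\end{proof}

\begin{theorem}\label{thm:box}
There are absolute constants $p_0$ and $c_0$ with the following properties.
\begin{enumerate}
\item[(i)] For every even $p\geq p_0$ there is $c_*(p)>1$ such that, for all $c>1$,
\[
\mbox{the bounds match for }\Sigma_c\iff\mbox{(\ref{eq:gardner}) holds}\iff c\geq c_*(p).
\]
As $p\to\infty$, $\;c_*(p)=1+(1+o(1))\,p4^{-p}/(3\pi)$.
\item[(ii)] The bounds match for all even $p\geq4$ and all $c\geq c_0$.
\end{enumerate}
Whenever $p\geq4$ and the bounds match, the multipartite GSE is
\begin{equation}\label{eq:closed}
\xi(p;\Sigma_c)=t+p\beta/\lambda.
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{eq:value}) and (\ref{eq:ibp}),
\begin{equation}\label{eq:u}
\frac{u}{\sqrt p}=\E Y\sigma(Y)-t\int_0^1r=\frac tp+\frac\beta\lambda,
\end{equation}
which gives (\ref{eq:closed}). In the next three parts, $p\to\infty$ and $c=c_p>1$ is arbitrary.

\step{A priori estimates} Since $\int_0^1(1-r)=1/p$, Lemma \ref{lem:est}(c) forces $t\to\infty$. Parts (d) and (a), together with $D\leq t^2$, give
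\begin{equation}\label{eq:apriori}
\log4-o(1)\leq\frac{t^2}p=\int_0^1D\leq1+\log t^2,\qquad\mbox{so}\qquad p\leq t^2=O(p\log p).
\end{equation}
Suppose that $\kappa\geq1/\theta$ for a fixed $\theta<1$. Then $a\leq\theta T$, and on $[-\theta T,\theta T]$ we have $f\leq f(\theta T)\leq e^{-(1-\theta)^2T^2/2}$. The estimate $T\,\mathrm{sign}(Y+\rho g)$ equals $v(Y)$ unless $|Y|\leq\theta T$ or $\rho|g|\geq\theta T$. So for fixed $\tau_1>0$ there is $\eta>0$ such that, for large $p$,
\begin{equation}\label{eq:bimodal}
\beta\leq e^{-\eta T^2}\qquad\mbox{and}\qquad D\leq e^{-\eta T^2}\ \mbox{ on }[\tau_1,1].
\end{equation}

\step{Gardner's inequality implies matching} Otherwise there is a sequence $p\to\infty$ along which $G\leq\alpha t^2$ and $F(\tau)<0$ for some $\tau=\tau_p\in(0,1)$. Let $\omega(\tau)=p\int_0^\tau(1-s^\alpha)ds$. Then $\omega(1)=1$ and $\omega(\tau)\leq p\alpha\tau(1+\log(1/\tau))$. Since $F(0)=0$,
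\[
t^2F(\tau)=\int_0^\tau D-\omega(\tau)\int_0^1D.
\]
So $F(\tau)<0$ means
\begin{equation}\label{eq:bad}
(1-\omega(\tau))\int_0^\tau D<\omega(\tau)\int_\tau^1D.
\end{equation}
After passing to a subsequence, one of three cases occurs.

\emph{Case 1: $\tau\to0$.} Put $\tau_0=1/(8t^2)$. By (\ref{eq:apriori}), $\tau_0^\alpha\to1$. For $s\leq\tau_0$, part (c) gives $r(s)\leq s/(2\tau_0)\leq\min(1/2,s^\alpha)$. Thus $F\geq0$ on $[0,\tau_0]$, so $\tau>\tau_0$ and $\int_0^\tau D\geq1/16$. By part (a), the right side of (\ref{eq:bad}) is at most $\omega(\tau)\log(1/\tau)\to0$. This is a contradiction.

\emph{Case 2: $\tau\geq\tau_1>0$ and $\limsup\kappa\leq1$.} Uniformly on $[\tau_1,1)$, part (b) gives $D(s)\leq(1+o(1))(1-s)/s$, and $p(1-s^\alpha)=(1+o(1))\log(1/s)$. Write $\tau=e^{-x}$. Then (\ref{eq:bad}) and part (d) give
\[
\log4-o(1)\leq\frac{(1+x)(x-1+e^{-x})}{e^x-1-x}\leq\frac{x^2/2+x^3/3}{x^2/2+x^3/6+x^4/24}\leq\frac43.
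\]
For the middle step, the numerator equals $x^2-\int_0^xye^{-y}dy$ and $e^{-y}\geq1-y$. The last step is $x^2-2x+3\geq0$. Since $\log4>1.38$, this is a contradiction.

\emph{Case 3: $\tau\geq\tau_1>0$ and $\liminf\kappa>1$.} We show that $D(s)\leq\alpha t^2(1-s)$ on $[\tau_1,1]$. This gives $r(s)\geq1-\alpha(1-s)\geq s^\alpha$ there, contradicting $F(\tau)<0$. Note that $\alpha t^2\geq1$.
\begin{itemize}
\item If $1-s\geq T^{-3}$, use (\ref{eq:bimodal}).
\item If $1-s<T^{-3}$ and $aT\leq\eta_0$, use part (e) and $G\leq\alpha t^2$.
\item If $1-s<T^{-3}$ and $aT>\eta_0$, then $\kappa<T^2/\eta_0$. So $\kappa(1-s)\to0$ and, by (\ref{eq:bimodal}), $G\to0$. Use part (b).
\end{itemize}
Together with Corollary \ref{cor:convex}, this proves the first equivalence in (i), at any minimizer.

\step{Location of the threshold} For large $p$, every minimizer with $a>1/p$ satisfies (\ref{eq:gardner}). Indeed, along a subsequence with $\limsup\kappa\leq1$ we have $G\leq1+o(1)<\alpha t^2$ by (\ref{eq:apriori}). Along one with $\liminf\kappa>1$ we have $\kappa\leq pT\leq T^3$, so $G\to0$ by (\ref{eq:bimodal}).

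If a minimizer has $a\leq1/p$, then $\kappa\geq2$ and $\beta\to0$. Since $c(1-\beta)\leq1$, (\ref{eq:apriori}) gives $T\in[\sqrt p,p]$. We now find all minimizers with $(a,T)$ in the rectangle $[0,1/p]\times[\sqrt p,p]$. Put
\[
I_j=\int_0^1(1-x^2)^je^{-a(T-a)(1-x^2)/2}dx,\qquad Z=\Phi(T-a)+a\varphi(T-a)I_0,\qquad\psi=\frac{\varphi(T-a)}Z.
\]
Then $f(y)=\varphi(|y|-T)/(2Z)$ for $|y|\geq a$, $\;\beta=a\psi I_0$, and $\E e^{tV(g)}=2Ze^{T(T-a)/2}$. The equality case of (\ref{eq:control}) says that $\frac{t^2}2\int_0^1r=t\E V(Y)-\log\E e^{tV(g)}$. Also $tV=yv-v^2/(2\kappa)$. Using (\ref{eq:ibp}), the equations $\E\sigma^2=1$ and $F(0)=0$ become
\begin{equation}\label{eq:system}
1-\frac1c=a\psi I_1,\qquad T^2=pc\,\big(2\log(2Z)-2T\psi I_0+T(T-a)a\psi I_1\big).
\end{equation}

Use the first equation to define $c$. On the rectangle, the second has the form $T^2=p\log4+\mathcal E(a,T)$, where $\mathcal E$ and its first derivatives are $O(e^{-p/3})$. So it has a unique solution $T(a)$, which is smooth and satisfies $T(a)^2=p\log4+o(1)$ and $T'(a)=o(1)$. By Theorem \ref{thm:crit}, each point of this curve with $a>0$ is a minimizer for $c=c(a)$. Uniformly along the curve,
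\begin{equation}\label{eq:curve}
\psi\sim\varphi_*:=\frac{2^{-p}}{\sqrt{2\pi}},\qquad I_0\to1,\qquad I_1\to\frac23,
\end{equation}
and the logarithmic derivatives in $a$ of $\psi$, $I_0$, $I_1$, and $c$ are $O(\sqrt p)=o(1/a)$.

It follows that $c(0)=1$ and $c'(a)\sim\frac23\varphi_*>0$. It also follows that
\[
\frac{(p-1)\beta}{\lambda^2}=\frac{(p-1)c\,\psi I_0}a
\]
decreases strictly from $+\infty$ to $o(1)$ on $(0,1/p]$. It equals $1$ at a single point $a_*\sim p\varphi_*$. Thus, for $1<c\leq c(1/p)$, the bounds match exactly when $c\geq c_*:=c(a_*)$. For $c>c(1/p)$, every minimizer has $a>1/p$, so the bounds match. Finally, $c_*-1\sim\frac23p\varphi_*^2=p4^{-p}/(3\pi)$. This proves (i).

\step{Large boxes} By (i), it suffices to fix $p\geq4$ and let $c\to\infty$. On $0<t<\lambda$, the convex functions $\cP$ increase to
\[
\frac\lambda2-\frac1{2t}\log\Big(1-\frac t\lambda\Big)-\frac t2\Big(1-\frac1p\Big).
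\]
The critical points of this limit solve $\lambda^2-t\lambda=1$ and $\int_0^1(1-r_\infty)=1/p$, where $r_\infty(\tau)=\lambda^2\tau/(1+(\lambda^2-1)\tau)$. The integral decreases strictly from $1/2$ to $0$ for $\lambda\in(1,\infty)$, so there is exactly one critical point. By convexity the minimizers converge to it, and then $r\to r_\infty$ pointwise by dominated convergence.

The sign of $r_\infty(\tau)-\tau^\alpha$ is that of $\lambda^2\tau^{1-\alpha}-1-(\lambda^2-1)\tau$. This function is strictly concave, negative at $0$, and zero at $1$. It is positive somewhere, because $\int_0^1(r_\infty-\tau^\alpha)=0$. So it changes sign exactly once in $(0,1)$, and its slope $1-\alpha\lambda^2$ at $1$ is negative. Hence $F$ converges uniformly to a function that is positive on $(0,1)$. For large $c$, part (c) gives $r(\tau)\leq\tau^\alpha$ on a fixed neighborhood of $0$. Part (b) and $\alpha\lambda^2>1$ give $r(\tau)\geq\tau^\alpha$ on a fixed neighborhood of $1$. As $F(0)=F(1)=0$, we conclude that $F\geq0$ for large $c$.
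\end{proof}

\begin{remark}
Equations (\ref{eq:system}) hold for all $c>1$, so (\ref{eq:closed}) requires solving only two scalar equations. As $c\to\infty$ it becomes $\xi=\lambda+(p-1)/\lambda$. For $p=4$ one finds $\lambda^2\approx5.115$ and $\xi\approx3.588$, the spherical value in Table 1 of \cite{Sto25}.
\end{remark}

\subsection{Ising specialization}

The critical box is close enough to the cube to determine the order of the Ising error.

\begin{theorem}\label{thm:ising}
As $p\to\infty$ through even integers,
\[
\frac1{32}-o(1)\ \leq\ \frac{\sqrt p\,u(p;\{\pm1\})-\sqrt p\,\xi^0(p;\{\pm1\})}{(2\pi)^{-3/2}\,p^3\,8^{-p}}\ \leq\ \frac12+o(1).
\]
\end{theorem}

\begin{proof}
The denominator is $p^3\varphi_*^3$. For Ising spins we may take $\lambda=0$ and $V(y)=|y|$. Then $u=\sqrt p\min\cP$, where $\cP(t)=t/(2p)+t^{-1}\log(2\Phi(t))$. This function is convex by (\ref{eq:affine}), and its critical point equation is (\ref{eq:system}) at $a=0$. So its minimizer is $T(0)$, and the value (\ref{eq:u}) tends to the Ising value of $u$ as $a\to0$ along the curve.

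\step{Upper bound} Let $H'$ collect the terms of $H$ with a repeated index. On the solid cube $[-n^{-1/2},n^{-1/2}]^n$ we have $\E(H'(x)-H'(y))^2\leq C_p\|x-y\|_\infty^2$. Dudley's bound gives $\E\sup|H'|=O(1)$ as $n\to\infty$. The function $H-H'$ is affine in each coordinate, so its maximum over the cube is attained at a vertex. The cube contains $b^{-1}\cS_n(\Sigma_c)$. By homogeneity and Theorem \ref{thm:box},
\[
\xi^0(p;\{\pm1\})\geq c_*^{-p/2}\,\xi^0(p;\Sigma_{c_*})=c_*^{-p/2}\,u(p;\Sigma_{c_*}).
\]
We now follow $b^{-p}u$ along the curve from $a=0$ to $a=a_*$. Since $b\,\partial_bV=y\sigma-\lambda\sigma^2$ and $(t,\lambda)$ is critical, $du/d\log b=\sqrt p\,(t+\beta/\lambda-\lambda)$. Combining this with (\ref{eq:u}) and (\ref{eq:curve}),
\[
-\frac{d(b^{-p}u)}{d\log b}=b^{-p}\sqrt p\,\Big(\lambda+(p-1)\frac\beta\lambda\Big)\sim\sqrt p\,(a+p\varphi_*),\qquad\frac{d\log b}{da}\sim\frac{\varphi_*}3.
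\]
Integrating up to $a_*\sim p\varphi_*$ gives $u-\xi^0\leq(\frac12+o(1))p^{5/2}\varphi_*^3$.

\step{Lower bound} As in \cite{ACZ20}, we add one RSB step near overlap one. Let $t=T(0)$, $\delta=p\varphi_*/2$, $\hat t=2/\delta$, and $t'=t\sqrt{1-\delta^2}$. Take $\gamma=t$ on $[0,1-\delta^2)$ and $\gamma=\hat t$ afterwards. We use
\[
\sL_{\hat t,\delta^2}V(x)\leq\frac{\hat t\delta^2}2+\frac1{\hat t}\log(2\cosh\hat tx),\qquad(2\cosh\hat tx)^{t/\hat t}\leq e^{t|x|}+\frac t{\hat t}e^{-(2\hat t-t)|x|}.
\]
Average over $x\sim\mathcal N(0,1-\delta^2)$, bounding the density by its maximum in the last term. Concavity of the logarithm then gives
\begin{align*}
\cQ(\gamma,V)-\cP(t)&\leq\frac{\hat t-t}2\int_{1-\delta^2}^1(1-s^\alpha)ds-\frac{\Phi(t)-\Phi(t')}{t\Phi(t)}+\frac{\varphi(t')}{\Phi(t)\,\hat t(2\hat t-t)\sqrt{1-\delta^2}}\\
&=(1+o(1))\frac{\delta^3}{2p}-(1+o(1))\frac{\varphi_*\delta^2}2+(1+o(1))\frac{\varphi_*\delta^2}8=-\Big(\frac1{32}+o(1)\Big)p^2\varphi_*^3.
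\end{align*}
The claim follows from (\ref{eq:guerra}).
\end{proof}

\begin{remark}
By the one-species reduction for balanced models in \cite[Section 9]{CIM26}, the lower bound in (\ref{eq:sto}) is the true multipartite GSE for Ising spins. Theorem \ref{thm:ising} then says that the Ising upper bound of \cite{Sto25} can be improved by order $p^38^{-p}$ and by no more. An error this small is consistent with the numerical agreement reported there.
\end{remark}

\subsection{Discussion}

For coordinatewise constraints, the role of convexity can now be summarized as follows.

\begin{corollary}
For an admissible $\Sigma$, the following are equivalent:
\begin{enumerate}
\item[(i)] the bounds in (\ref{eq:sto}) match for infinitely many even $p$;
\item[(ii)] they match for all sufficiently large even $p$;
\item[(iii)] $\Sigma$ is convex and $\Sigma=-\Sigma$.
\end{enumerate}
\end{corollary}

\begin{proof}
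Corollary \ref{cor:convex} shows that (i) implies (iii). Since $c_*(p)\to1$, Theorem \ref{thm:box} shows that (iii) implies (ii). Clearly (ii) implies (i).
\end{proof}

The two requirements come from opposite ends of the overlap range. A gap in $\Sigma$ makes $F$ negative near overlap one. When $t>0$, an asymmetric interval makes $F$ negative near overlap zero.

Our arguments do not give explicit values of $p_0$ and $c_0$. They also do not cover odd $p$, or constraints that couple different coordinates. Two questions remain for the box.
\begin{center}
\fbox{\parbox{0.9\linewidth}{
1) \emph{Does the threshold statement of Theorem \ref{thm:box}(i) hold for every $p\geq3$?}\\[2pt]
2) \emph{For $1<c<c_*(p)$, does the multipartite GSE equal the lower bound in (\ref{eq:sto}), as it does at $c=1$?}}}
\end{center}

\end{document}
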